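# The safeguard in the hybrid three-term conjugate gradient projection method: sharp worst-case dependence and divergence without it

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid three-term conjugate gradient projection method of Yin, Jian, Jiang, Liu and Wang owes its trust region property to a safeguard with parameter $\mu>0$. We determine how far this safeguard can be weakened for solvable Lipschitz monotone equations. For $0<\mu\le1$, the method reaches residual $\varepsilon$ in $O(\mu^{-4/3}\varepsilon^{-2})$ iterations, whereas the known descent and trust region constants give $O(\mu^{-8}\varepsilon^{-2})$. When the third term of the direction is present, we construct unconstrained equations in $\mathbb R^4$ which show that the exponent $4/3$ is sharp at fixed small tolerance, and that the method can diverge for $\mu=0$. These equations share a large Lipschitz constant, which depends only on the other parameters of the method. If the third term is absent, or the mapping is cocoercive, we prove convergence for $\mu=0$ and an iteration bound independent of $\mu$.

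**Keywords** Derivative-free projection method · Three-term conjugate gradient method · Worst-case complexity · Counterexample

**Mathematics subject classification (2010)** 65K10 · 65H10 · 90C60

## 1 Introduction

This paper concerns the problem

$$F(x)=0,\qquad x\in\mathcal C, \tag{1}$$

where $\mathcal C\subset\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $(F(x)-F(y))^\top(x-y)\ge0$ for all $x,y$.

Derivative-free projection methods solve (1) by combining an inexpensive search direction with the hyperplane projection of Solodov and Svaiter [2]; see, for example, [3–5]. Li [6, 7] proposed three-term HS and PRP directions that approximate the memoryless BFGS direction. Without its third term, the HS version is the direction of Dai and Kou [8]. Following the hybrid technique of Sun and Liu [5], Yin et al. [1] merged Li's two directions through the denominator

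$$w_k=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ d_{k-1}^\top y_{k-1},\ \|F_{k-1}\|^2\}. \tag{2}$$

The last two entries come from the HS and PRP formulas. The first is a safeguard that keeps $\|d_k\|/\|F_k\|$ bounded. Global convergence of the resulting method, called HTTCGP, was proved in [1] for every $\mu>0$.

Subsequently, Jin et al. [9] treated HTTCGP within a general framework whose hypotheses are the sufficient descent and trust region properties, and studied convergence rates under an error bound. Recently, Hamiss et al. [10] studied related methods without Lipschitz continuity, again through bounded directions. Analyses of this kind give no information at $\mu=0$, and for small $\mu$ the constants of [1] lead to a bound of order $\mu^{-8}$ (Remark 2).

We know of no earlier work that decides whether the safeguard is needed, or how the complexity depends on it. For solvable Lipschitz monotone equations, we prove the following, where $\bar t\in[0,1)$ bounds the coefficient of the third term.

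1. For $0<\mu\le 1$, the iteration complexity is $O(\mu^{-4/3}\varepsilon^{-2})$ (Theorem 1).
2. If $\bar t=0$, or if $F$ is cocoercive, the method converges for $\mu=0$, and its complexity is bounded uniformly in $\mu\ge0$ (Theorem 2).
3. If $\bar t>0$, the coefficient is chosen as in [1], and the Lipschitz constant is allowed to be large enough, then the method can diverge for $\mu=0$. For small $\mu>0$, it can need order $\mu^{-4/3}$ iterations to reach a fixed tolerance (Theorem 3).

Thus the convergence theorem of [1] extends to $\mu=0$ exactly when $\bar t=0$.

Our upper bounds use the tendency of PRP-type directions to restart after a short step, an idea formalized by Gilbert and Nocedal [11]. Prescribing a nonconvergent run and then fitting a problem to it is the approach of Powell [12]; see [13] for recent examples in minimization. We do the fitting with Kirszbraun's theorem [14], using the link between monotone and nonexpansive mappings that goes back to Minty [15].

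Section 2 recalls the method, and Section 3 proves the upper bounds. Section 4 constructs the examples. Section 5 treats compressed sensing, and Section 6 concludes.

**Notation** The norm is Euclidean and $P_{\mathcal C}$ is the projection onto $\mathcal C$. We write $F_k=F(x_k)$, $y_k=F_{k+1}-F_k$ and $s_k=x_{k+1}-x_k$. For nonnegative quantities, $a\gtrsim b$ means $b=O(a)$, and $a\asymp b$ means $a\gtrsim b\gtrsim a$. Arithmetic is exact.

## 2 Motivation and algorithm

The direction of [1] can be written as $d_0=-F_0$ and

$$d_k=-F_k+\frac{F_k^\top y_{k-1}+c_k\|y_{k-1}\|^2}{w_k}\,d_{k-1}-t_kc_ky_{k-1},\qquad c_k=-\frac{F_k^\top d_{k-1}}{w_k}, \tag{3}$$

with $0\le t_k\le\bar t<1$. The choice used in [1] is

$$t_k=\min\Big\{\bar t,\ \max\Big\{0,\ 1-\frac{y_{k-1}^\top s_{k-1}}{\|y_{k-1}\|^2}\Big\}\Big\}. \tag{4}$$

Since $w_k\ge\|F_{k-1}\|^2>0$, formula (3) also makes sense for $\mu=0$, and we include this value.

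**Algorithm 1 (HTTCGP [1], with $\mu=0$ allowed)**

*Step 0.* Choose $x_0\in\mathcal C$, $\mu\ge0$, $\bar t\in[0,1)$, $\varsigma,\sigma>0$, $\rho\in(0,1)$, $0<\lambda\le\nu$, $\gamma\in(0,2)$ and $\varepsilon\ge0$. Set $k=0$.

*Step 1.* Stop if $\|F_k\|\le\varepsilon$.

*Step 2.* Compute $d_k$ from (2) and (3).

*Step 3.* Let $\alpha_k$ be the largest of the numbers $\varsigma\rho^i$, $i=0,1,\dots$, for which $z_k=x_k+\alpha_kd_k$ satisfies

$$-F(z_k)^\top d_k\ge\sigma\alpha_kP_{[\lambda,\nu]}[\|F(z_k)\|]\,\|d_k\|^2. \tag{5}$$

*Step 4.* Set $\xi_k=F(z_k)^\top(x_k-z_k)/\|F(z_k)\|^2$ and $x_{k+1}=P_{\mathcal C}[x_k-\gamma\xi_kF(z_k)]$. Increase $k$ by one and return to Step 1.

We describe the direction by the quantities

$$D_k=-F_k^\top d_k,\quad \Gamma_k=\frac{D_k}{\|F_k\|^2},\quad \theta_k=\frac{D_k}{\|F_k\|\|d_k\|},\quad \pi_k=\frac{|c_k|\|y_{k-1}\|}{\|F_k\|},\quad Q_k=\frac{\|d_{k-1}\|\|y_{k-1}\|}{w_k},$$

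the last two for $k\ge1$. Here $\theta_k$ is the cosine of the angle between $d_k$ and $-F_k$, and $\Gamma_0=\theta_0=1$.

*Remark 1* We always have $\pi_k\le Q_k$, and the safeguard enforces $\mu Q_k\le1$. Without it, there is no immediate bound on $Q_k$, and the question is whether $\theta_k$ can stay small for many consecutive iterations.

## 3 Convergence property

We use the assumptions of [1].

**(A1)** Problem (1) has a solution $x^*$.

**(A2)** The monotone mapping $F$ is $L$-Lipschitz continuous on $\mathbb R^n$.

Put $R=\|x_0-x^*\|$ and $\vartheta=(1-\bar t)/4$, and let $N(\varepsilon)$ be the first $k$ with $\|F_k\|\le\varepsilon$. In this section the $t_k\in[0,\bar t]$ are arbitrary. Unless stated otherwise, constants depend only on $L,\bar t,\varsigma,\sigma,\rho,\lambda,\nu,\gamma$.

**Lemma 1** *For $k\ge1$ and $\mu\ge0$,*

$$\vartheta(1+\pi_k)^2\le\Gamma_k\le(1+\pi_k)^2,\qquad \|d_k\|\le(1+\pi_k)(1+Q_k)\|F_k\|,\qquad \theta_k\ge\vartheta\,\frac{1+\pi_k}{1+Q_k}.$$

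*Proof* By (3),

$$D_k=\|F_k\|^2+(1+t_k)c_kF_k^\top y_{k-1}+c_k^2\|y_{k-1}\|^2. \tag{6}$$

Hence $|\Gamma_k-1-\pi_k^2|\le(1+\bar t)\pi_k$, which gives the first claim. The second is the triangle inequality in (3), and the third follows from the first two. □

The next lemma expresses both the progress and the size of an iteration in terms of $\theta_k$.

**Lemma 2** *Under (A1)–(A2), the line search terminates and $\|z_k-x_k\|\asymp\theta_k\|F_k\|$. Moreover, there is a constant $C_1\ge1$ such that:*

(i) $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\theta_k^4\|F_k\|^2/C_1-2\gamma\xi_kF(z_k)^\top(z_k-x^*)$;

(ii) $\xi_k\|F(z_k)\|^2\ge\theta_k^2\|F_k\|^2/C_1$ *and* $\|y_k\|\le C_1\theta_k^2\|F_k\|$;

(iii) $\theta_{k+1}\ge\theta_k/C_1$ *whenever $d_{k+1}$ is computed.*

*Proof* Let $e=d_k/\|d_k\|$ and $\ell=\|z_k-x_k\|$. By (A2), every trial point within distance $\theta_k\|F_k\|/(L+\sigma\nu)$ of $x_k$ satisfies (5). The first trial point is at distance $\varsigma\|d_k\|\ge\varsigma\vartheta\|F_k\|$. Thus the search terminates with $\ell\gtrsim\theta_k\|F_k\|$. By (5) and monotonicity,

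$$\sigma\lambda\ell\le-F(z_k)^\top e\le\theta_k\|F_k\|,$$

so these three quantities are comparable. Since $\|F(z_k)-F_k\|\le L\ell$ and both $\|F(z_k)\|$ and $\|F_k\|$ are at least $\sigma\lambda\ell$, we also have $\|F(z_k)\|\asymp\|F_k\|$. Therefore $\xi_k\|F(z_k)\|\asymp\theta_k^2\|F_k\|$.

Nonexpansiveness of $P_{\mathcal C}$ gives $\|s_k\|\le\gamma\xi_k\|F(z_k)\|$ and, as in [1, 2],

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\gamma(2-\gamma)\xi_k^2\|F(z_k)\|^2-2\gamma\xi_kF(z_k)^\top(z_k-x^*).$$

This proves (i) and (ii).

For (iii), let $\theta'=|F_{k+1}^\top e|/\|F_{k+1}\|$. Since $\pi_{k+1}=Q_{k+1}\theta'$, Lemma 1 gives $\theta_{k+1}\ge\vartheta\max\{\theta',(1+Q_{k+1})^{-1}\}$. If $y_k^\top e\le\theta_k\|F_k\|/2$, then $-F_{k+1}^\top e\ge\theta_k\|F_k\|/2$, and (ii) gives $\theta'\gtrsim\theta_k$. Otherwise, $w_{k+1}\ge d_k^\top y_k$ and (ii) give $Q_{k+1}\le\|y_k\|/(y_k^\top e)=O(1)$. □

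By monotonicity, $F(z_k)^\top(z_k-x^*)\ge0$. For $\varepsilon>0$, part (i) therefore gives

$$\|F_k\|\le LR,\qquad \sum_{k<N(\varepsilon)}\theta_k^4\le C_1R^2/\varepsilon^2. \tag{7}$$

*Remark 2* For $\mu\le1$, the constants of [1, Lemma 2] give $\theta_k\gtrsim\mu^2$, so that $N(\varepsilon)=O(\mu^{-8}R^2/\varepsilon^2)$. Lemma 1 improves the exponent to $4$. To go further, we compare consecutive iterations.

Let $\theta_*=\min\{\vartheta/3,1/(4C_1)\}$, and call an index $k<N(\varepsilon)$ *small* if $\theta_k\le\theta_*$. For small $k$, Lemma 2(ii) gives

$$|y_k^\top d_k|\le D_k/4,\qquad \|F_{k+1}\|\ge\tfrac34\|F_k\|. \tag{8}$$

**Lemma 3** *If $k$ and $k+1$ are small, then $\pi_k\ge1$, $8\le\Gamma_k\le4\pi_k^2$, and*

$$\pi_{k+1}\le8C_1\theta_k^2\pi_k^2,\qquad \mu\pi_{k+1}\le2\theta_k.$$

*Proof* As $k+1$ is small, Lemma 1 gives $Q_{k+1}\ge2$. On the other hand, $w_{k+1}\ge\|F_k\|^2$ gives $Q_{k+1}\le C_1\theta_k\Gamma_k\le\Gamma_k/4$. Hence $\Gamma_k\ge8$, and Lemma 1 yields $\pi_k\ge1$ and $\Gamma_k\le4\pi_k^2$. By (8),

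$$\pi_{k+1}\le\frac{2D_k\|y_k\|}{w_{k+1}\|F_k\|}.$$

Bounding $w_{k+1}$ below by the third and by the first entry of (2) gives the two remaining inequalities. □

For finite $N\le N(\varepsilon)$, we split $\{0,\dots,N-1\}$ into *blocks* $\{i,\dots,i+T\}$, $T\ge0$, in which $i$ is the only index that is not small. This is possible because $\theta_0=1$.

**Theorem 1** *Suppose that (A1)–(A2) hold and $\mu,\varepsilon>0$. Put $\bar\mu=\min\{\mu,1\}$. Then*

$$N(\varepsilon)\le C\bar\mu^{-4/3}R^2/\varepsilon^2,$$

*and each iteration uses at most $C\log(2/\bar\mu)$ evaluations of $F$, where $C$ is independent of $\mu$.*

*Proof* By (7), it suffices for the first claim to show that $\sum\theta_k^4\gtrsim(T+1)\bar\mu^{4/3}$ on every block. If $T-3<\log(2/\bar\mu)$, then $T+1\le5\bar\mu^{-4/3}$, and the single term $\theta_i^4>\theta_*^4$ is enough.

Otherwise, Lemma 3 gives

$$\frac{\pi_{k+1}}{\pi_k}\le\frac{16C_1}{\bar\mu}\,\theta_k^2\theta_{k-1},\qquad i+2\le k\le i+T-2.$$

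The product of these $T-3$ ratios is $\pi_{i+T-1}/\pi_{i+2}\ge\bar\mu/2\ge \exp(-(T-3))$. Thus the geometric mean of the numbers $\theta_k^2\theta_{k-1}$ is at least $\bar\mu/(48C_1)$. Since $(\theta_k^2\theta_{k-1})^{4/3}\le(2\theta_k^4+\theta_{k-1}^4)/3$, the arithmetic–geometric mean inequality gives

$$\sum_{k=i}^{i+T}\theta_k^4\ge(T-3)\Big(\frac{\bar\mu}{48C_1}\Big)^{4/3}.$$

This is the required bound, as $T\ge4$.

Finally, Remark 1 and Lemmas 1 and 2 give $\alpha_k\asymp\theta_k\|F_k\|/\|d_k\|\gtrsim\bar\mu^3$, which bounds the number of trial points. □

We now show that the safeguard can be removed in two situations.

**Theorem 2** *Suppose that (A1)–(A2) hold, together with one of the following conditions:*

(a) $\bar t=0$;

(b) *for some $\beta>0$, $F(x)^\top(x-x^*)\ge\beta\|F(x)\|^2$ for all $x\in\mathbb R^n$.*

*Then, for all $\mu\ge0$ and $\varepsilon>0$,*

$$N(\varepsilon)\le\exp\big(C(1+R^2/\varepsilon^2)\big),$$

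*where $C$ is independent of $\mu$ but may depend on $\beta$ in case (b). If $\varepsilon=0$, the method stops at a solution or $\{x_k\}$ converges to one.*

*Proof* Put $\psi_k=d_k/D_k$, so that $\|\psi_k\|=1/(\theta_k\|F_k\|)$. Let $k,k+1,k+2$ be small. Write $y=y_k$, and let $F,c,t,\pi,\Gamma,D,w$ carry the index $k+1$.

Set $\zeta=y^\top\psi_k$, so that $|\zeta|\le1/4$ and $c=(1-\zeta)D_k/w>0$. The inequality $w\ge d_k^\top y=\zeta D_k$ gives $(1-\zeta)^{-1}\le1+1/c$. By (3) and (6),

$$\psi_{k+1}=(1-F^\top V)\frac{\psi_k}{1-\zeta}-V,\qquad V=\frac{F+tcy}{D}.$$

From (8) and Lemma 2(ii), we also have $1/\|F\|\le\|\psi_k\|/2$ and $1/c=\|y\|/(\pi\|F\|)\le2C_1\theta_k^2/\pi\le1/\pi$.

In case (a), $F^\top V=\|F\|\|V\|=1/\Gamma$. By Lemma 3,

$$\frac{\|\psi_{k+1}\|}{\|\psi_k\|}\le\Big(1-\frac1\Gamma\Big)\Big(1+\frac1c\Big)+\frac1{2\Gamma}\le1+\frac{2C_1\theta_k^2}{\pi}-\frac1{8\pi^2}\le1+8C_1^2\theta_k^4,$$

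and the product of these factors is controlled by (7).

In case (b), Lemma 1 gives $\|F\|\|V\|\le1/(\vartheta\pi)$, so $\|\psi_{k+1}\|/\|\psi_k\|\le\exp(3/(\vartheta\pi_{k+1}))$. Lemma 3 gives $1/\pi_k\le4C_1\theta_k^2+1/(2\pi_{k+1})$. Summing this inside a block, we get

$$\sum_{k=i+2}^{i+T-1}\frac1{\pi_k}\le2+8C_1\sum_{k<N(\varepsilon)}\theta_k^2.$$

By (b) and Lemma 2(i)–(ii), the last sum is at most $C_1R^2/(2\gamma\beta\varepsilon^2)$.

In both cases, therefore, $\|\psi_k\|\le\|\psi_{i+1}\|\exp(O(1+R^2/\varepsilon^2))$ for $i+1\le k\le i+T-1$. Lemma 2(iii) gives $\|\psi_{i+1}\|\le C_1/(\theta_*\varepsilon)$, and it also covers the last index of the block. Since $\|F_k\|\le LR$, we obtain $\theta_k\ge\exp(-O(1+R^2/\varepsilon^2))$ for every $k<N(\varepsilon)$. The bound on $N(\varepsilon)$ now follows from (7).

If the run with $\varepsilon=0$ is infinite, this bound shows that $\liminf\|F_k\|=0$. Some cluster point of the bounded sequence $\{x_k\}$ then solves (1). By Lemma 2(i), the distance to that point is nonincreasing, so the whole sequence converges to it. □

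## 4 Worst-case examples

Fix $t=\bar t\in(0,1)$ and $\varsigma,\sigma,\rho,\lambda,\nu,\gamma$. In this section, the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on these parameters.

The iterates will circle in a plane, while the directions stay almost perpendicular to it. At trial points, $F$ will be a pure rotation. At the iterates, we let $\|F_k\|$ oscillate slightly, and we give the third term of (3) more weight when $\|F_k\|$ falls than when it rises. This drives $\theta_k$ towards zero.

### 4.1 The prescribed run

We first record how the direction changes when the HS denominator is active.

**Lemma 4** *Let $d_k=S_kp_k$ with $S_k>0$. Put $\zeta=y_k^\top p_k$ and $\delta'=-F_{k+1}^\top p_k$. Suppose that $t_{k+1}=t$, $w_{k+1}=d_k^\top y_k>0$, and*

$$S_{k+1}:=\frac{\delta'\|y_k\|^2+\zeta F_{k+1}^\top y_k}{\zeta^2}>0.$$

*Then $d_{k+1}=S_{k+1}p_{k+1}$, where*

$$p_{k+1}=p_k-Ay_k-\frac{F_{k+1}}{S_{k+1}},\qquad A=\frac{t\delta'}{\zeta S_{k+1}}.$$

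*Moreover, $y_k^\top p_{k+1}=(1-t)\delta'\|y_k\|^2/(\zeta S_{k+1})$.*

*Proof* Substitute $w_{k+1}=S_k\zeta$ and $c_{k+1}=\delta'/\zeta$ in (3), and then take the inner product with $y_k$. □

Write $\mathbb R^4=\mathbb R^2\times\mathbb R\times\mathbb R$, and let $e_3$ be the third unit vector. Let $J$ be the counterclockwise rotation of $\mathbb R^2$ through a right angle, and define the skew-symmetric map $B(v,x^{(3)},x^{(4)})=(Jv,0,0)$.

With the constant $C_0\ge1$ of (13) below, which depends only on the parameters of the method, put

$$\Lambda=4C_0^2,\qquad \omega=t/(24\Lambda^2C_0^4).$$

We choose $K\ge1$ large, and then $\kappa\in(0,1/K]$ small. For $h\in[0,\kappa/4]$, let

$$g(\eta)=\max\{\eta-h,0\}+K\eta^2,\qquad 0<\eta\le\kappa.$$

This function is $3$-Lipschitz, $K\eta^2\le g(\eta)\le2\eta$, and $g(\eta)/\eta$ is nondecreasing. The choices of $K$ and $\kappa$ will not depend on $h$.

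We define recursively points $x_k=(v_k,0,0)$, scalars $\eta_k,m_k$, vectors $F_k$, and directions $d_k=S_kp_k$ with $p_k=(q_k,p_k^{(3)},p_k^{(4)})$. We use the abbreviations

$$r_k=\|v_k\|,\quad g_k=g(\eta_k),\quad f_k=(1-g_km_k)Jv_k+g_kv_k,\quad a_k=-(Jv_k)^\top q_k.$$

*Initial values.* Take $r_0=1$, $\eta_0=\kappa$, $m_0=0$, $S_0=1/(\omega\kappa)$, $F_0=(f_0,-S_0,0)$ and $d_0=-F_0$.

*The next point.* Let $u_k$ be the largest $u\in\{\varsigma\rho^iS_k:i\ge0\}$ such that

$$a_k\ge\sigma u\,P_{[\lambda,\nu]}[\|B(x_k+up_k)\|]\,\|p_k\|^2. \tag{9}$$

Put $z_k=x_k+u_kp_k$ and $\tau_k=\gamma u_ka_k/\|Bz_k\|^2$. Let $\chi_k=\Lambda$ if $m_k\le0$, and $\chi_k=-1/2$ otherwise. Set

$$x_{k+1}=x_k-\tau_kBz_k,\qquad \eta_{k+1}=\eta_k\big(1-\tfrac12\Lambda\omega g_k\tau_k\big),\qquad m_{k+1}=m_k+\chi_k\tau_k. \tag{10}$$

Since $-(B(x_k+up_k))^\top p_k=a_k$ for all $u$, the point $x_{k+1}$ is the result of Steps 3 and 4 whenever $F=B$ at the trial points and $\mathcal C=\mathbb R^4$.

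*The next residual.* Set $F_1=(f_1,\varphi_1,\kappa^{-5})$, and $F_k=(f_k,\varphi_k,0)$ for $k\ge2$. The third components are determined by

$$y_0^\top p_0=0,\qquad F_2^\top p_1=-\kappa,\qquad y_k^\top p_k=\Omega_k\tau_k^2/t\quad(k\ge2), \tag{11}$$

where, for $k\ge2$,

$$\delta_k=-F_k^\top p_k,\qquad b_k=-v_k^\top q_k-\omega\delta_km_k,\qquad \Omega_k=\omega\delta_k(1+\chi_k)-2b_k.$$

*The next direction.* Use (3) with $t_{k+1}=t$, with $w_1=\|F_0\|^2$, and with $w_{k+1}=d_k^\top y_k$ for $k\ge1$. As $F_0^\top y_0=0$, we have $c_1=1$, and we may take

$$S_1=S_0\big(1+2\|y_0\|^2/\|F_0\|^2\big),\qquad p_1=p_0-(1+t)y_0/S_1.$$

For $k\ge1$, the quantities $S_{k+1}$ and $p_{k+1}$ are those of Lemma 4.

We stop at the first index $N$ with $\eta_N\le h/2$, and put $N=\infty$ if there is none. Call an index $k$ *regular* if

$$0.99\le r_k\le1,\quad \|p_k-e_3\|\le0.01,\quad S_k\ge1,\quad |m_k|\le\eta_k^2,\quad \|q_k\|\le\eta_k,\quad 0.9\le\frac{a_k}{\omega\eta_k}\le1.1, \tag{12}$$

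and if, for $k\ge2$, also $|\delta_k/\eta_k-1|\le0.01$ and $|b_k|\le0.01\,\omega\eta_k$.

**Lemma 5** *For $K$ large and then $\kappa$ small, the recursion is well defined, all indices $k\le N$ are regular, and the following statements hold.*

(i) $\sum_{k<N}\tau_k^2=O(1/K)$.

(ii) *For $k\ge2$, we have $-1.1\eta_k\le\varphi_k\le-0.8\eta_k$ and, if $k<N$, $\varphi_{k+1}-\varphi_k=O(\eta_k-\eta_{k+1})$.*

(iii) $F_i^\top p_k\le-(1-t)S_0/2$ *for $i=0,1$ and all $k\le N$.*

(iv) *Rule (4) returns $t$ at every step. There is $\mu_1>0$, independent of $h$, such that the denominators used above equal (2) whenever $0\le\mu\le\mu_1h^3$.*

*Proof* We argue by induction, and omit the index $k$ where possible.

**Step 1: consequences of (12).** Condition (9) holds for $u\le a/(\sigma\nu\|p\|^2)$ and fails for $u>a/(\sigma\lambda\|p\|^2)$. In particular, it fails at the first trial value when $\kappa$ is small. Also, $\|Bz_k\|=\|v+uq\|\in[0.9,1.1]$, and skew-symmetry gives $r_k^2-r_{k+1}^2=(2/\gamma-1)\tau^2\|Bz_k\|^2$. Hence there is $C_0\ge1$, depending only on $\rho,\sigma,\lambda,\nu,\gamma$, such that

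$$\frac{u_k}{\omega\eta_k},\quad \frac{\tau_k}{\omega^2\eta_k^2},\quad \frac{r_k^2-r_{k+1}^2}{\omega^2\eta_k^2\tau_k}\ \in\ [C_0^{-1},C_0]. \tag{13}$$

Thus $\tau\asymp\eta^2\le g\le2\eta$. From (10) we obtain $g_k-g_{k+1}=O(\eta g\tau)$ and

$$v_{k+1}=v-\tau Jv+O(\eta^2\tau),\qquad f_{k+1}-f_k=\tau v+O(g\tau),\qquad \eta_{k+1}g_{k+1}\ge(1-\tau/2)\eta g. \tag{14}$$

Combining (10) and (13), we get

$$\frac{\omega}{C_0\Lambda}\,\frac{\eta_k}{g_k}(\eta_k-\eta_{k+1})\le\frac{r_k^2-r_{k+1}^2}{2}\le\frac{C_0\omega}{\Lambda}\,\frac{\eta_k}{g_k}(\eta_k-\eta_{k+1}). \tag{15}$$

Since $\Lambda\tau\le\eta^2/2$, we also have $|m_{k+1}|\le\max\{|m_k|-\tau/2,\Lambda\tau\}\le\eta_{k+1}^2$.

Suppose that $0,\dots,k$ are regular and $k<N$. Then $\eta_{k+1}\ge h/4$. Using $g(\eta)\ge K\eta^2$ for $\eta\le2h$ and $g(\eta)\ge\eta/2$ for $\eta\ge2h$, we find

$$\sum_{i\le k}\tau_i^2\asymp1-r_{k+1}^2=O\Big(\int_{h/4}^{\kappa}\frac{\eta\,d\eta}{g(\eta)}\Big)=O\Big(\frac1K+\kappa\Big)=O\Big(\frac1K\Big). \tag{16}$$

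**Step 2: the first two iterations.** We have $p_0=(-\omega\kappa f_0,1,0)$, so index $0$ is regular. Next, $\|y_0\|\asymp\kappa^{-5}$, $S_1\asymp\kappa^{-9}$, $p_1=p_0+O(\kappa^4)$ and $\varphi_1=-S_0+O(\kappa^3)$. Thus index $1$ is regular. Furthermore,

$$-F_1^\top p_0=\frac{\|F_0\|^2}{S_0}\ge S_0,\qquad -F_1^\top p_1=\frac{\|F_0\|^2}{S_0}+\frac{(1+t)\|y_0\|^2}{S_1}. \tag{17}$$

So $\zeta=y_1^\top p_1=-F_1^\top p_1-\kappa$ lies between $0.99$ and $2$ times $\|F_0\|^2/S_0$. In particular, $\zeta\asymp1/\kappa$ and

$$d_1^\top y_1=S_1\zeta\ge0.99\big(\|F_0\|^2+2\|y_0\|^2\big)\ge\|F_1\|^2. \tag{18}$$

By (11), $\varphi_2=O(\kappa)$, so $F_2^\top y_1=O(1)$, while $\|y_1\|\asymp\kappa^{-5}$. Lemma 4 with $\delta'=\kappa$ now gives

$$S_2\asymp\kappa^{-7},\quad p_2=p_0+O(\kappa^4),\quad \delta_2=\kappa+O(\kappa^7),\quad y_1^\top p_2\ge0.9(1-t)S_0. \tag{19}$$

Since $v_2=v_0+O(\kappa^2)$, both $a_2-\omega\delta_2$ and $b_2$ are $O(\eta_2g_2)$. Hence index $2$ is regular.

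**Step 3: one later iteration.** Let $2\le k<N$ be regular. Then $0.4\,\omega\eta\le\Omega\le2\Lambda\omega\eta$. The definition of $\delta$, together with (11) and (14), gives

$$\varphi_kp^{(3)}=a-\delta+O(\eta g),\qquad (\varphi_{k+1}-\varphi_k)p^{(3)}=\tau b+O(\eta g\tau)=O(\eta\tau). \tag{20}$$

Therefore $\|y_k\|^2=\tau^2r^2(1+O(g))$. From $\|F_k\|^2=r^2((1-gm)^2+g^2)+\varphi^2$ and the same formula at $k+1$, we get

$$F_{k+1}^\top y_k=\tfrac12\big(\|F_{k+1}\|^2-\|F_k\|^2+\|y_k\|^2\big)=-r^2g\chi\tau+O(\tau^2).$$

Apply Lemma 4 with $\zeta=\Omega\tau^2/t$ and $\delta'=\delta-\zeta$. We obtain

$$S_{k+1}=\frac{t^2\delta r^2}{\Omega^2\tau^2}(1+O(g))\asymp\frac1{\eta\tau^2},\qquad A=\frac{\Omega}{r^2}(1+O(g)). \tag{21}$$

It follows that $p_{k+1}^{(4)}=p_k^{(4)}$, $p_{k+1}^{(3)}=p_k^{(3)}+O(\tau^2)$, and

$$q_{k+1}=q-\frac{\Omega\tau}{r^2}v+O(\eta g\tau),\qquad \delta_{k+1}=\delta-\Omega g\chi\tau+O(\eta\tau^2). \tag{22}$$

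In particular, $\delta_{k+1}-\delta=O(\eta g\tau)$. Inserting (14) and (22) in the definitions of $a$ and $b$ gives

$$a_{k+1}=a+\tau b+O(\eta g\tau),\qquad b_{k+1}=b+\tau(\omega\delta-a-2b)+O(\eta g\tau).$$

In terms of $E=a-\omega\delta$ and $W=E+b$, these relations read

$$W_{k+1}=(1-\tau)W_k+O(\eta g\tau),\qquad E_{k+1}=(1-\tau)E_k+\tau W_k+O(\eta g\tau). \tag{23}$$

**Step 4: closing the induction.** Let $C_2$ bound the constants in (23), as well as $|W_2|/(\eta_2g_2)$ and $|E_2|/(\eta_2g_2)$. By (23) and the last inequality in (14), the bounds

$$|W|\le2C_2\eta g,\qquad |E|\le6C_2\eta g$$

pass from $k$ to $k+1$. Hence $b=O(\eta g)$, and (22) becomes

$$\delta_{k+1}/\delta_k=1-\omega(1+\chi)\chi g\tau+O(\tau^2).$$

Both possible values of $\chi$ satisfy $(1+\chi)\chi=\Lambda/2+(\Lambda+\frac12)\chi$. Comparison with (10) gives

$$\log\frac{\delta_{k+1}}{\eta_{k+1}}-\log\frac{\delta_k}{\eta_k}=-\omega\big(\Lambda+\tfrac12\big)(g_{k+1}m_{k+1}-g_km_k)+O(\tau^2).$$

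Summing from index $2$ and using (16), we see that $\log(\delta_{k+1}/\eta_{k+1})$, $1-r_{k+1}$ and $p_{k+1}^{(3)}-p_2^{(3)}$ are all $O(1/K)$. The bounds on $E$, $b$ and $m$ control both components of $q_{k+1}$, and (21) gives $S_{k+1}\ge1$. Thus index $k+1$ is regular when $K$ is large and $\kappa$ is small.

Part (i) is (16), and part (ii) follows from (20) and $b=O(\eta g)$. Part (iii) follows from (12) for $i=0$, and from (17) for $i=1$ and $k\le1$. For $k\ge2$, the vector $p_k-p_2$ has zero fourth component, so (19) gives

$$F_1^\top p_k=-\delta_2-y_1^\top p_2+F_1^\top(p_k-p_2)\le-0.9(1-t)S_0+O(\kappa)+O(S_0/K).$$

This proves (iii).

**Step 5: the parameters of the direction.** By (14), $y_k^\top s_k=O(g\tau^2)$ and $\|y_k\|\ge0.9\tau$. For small $\kappa$, rule (4) therefore returns $t$.

We have $d_0^\top y_0=0$, so the choice of $w_1$ agrees with (2) for $\mu=0$. By (18), so does the choice of $w_2$. For $k\ge2$, it suffices to show that $d_k^\top y_k\ge2$, because $\|F_k\|^2<2$. For $k=2$, (19) gives $d_2^\top y_2\asymp\kappa^{-2}$. For $k\ge3$, (13) and (21) give

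$$d_k^\top y_k=\frac{S_k\Omega_k\tau_k^2}{t}\ge\frac{t}{12\Lambda^2C_0^4\,\omega}=2.$$

Finally, $w_{k+1}/(\|d_k\|\|y_k\|)\asymp\kappa^4$ for $k=0,1$. For $2\le k<N$, this ratio is $\asymp\eta_k^3\ge h^3/8$. So the safeguard is inactive for $\mu\le\mu_1h^3$, with a suitable $\mu_1>0$. □

### 4.2 Monotone interpolation

Let $Z$ consist of the origin and the rays $\{x_j+up_j:u\ge u_j\}$, $j<N$. These rays contain all trial points and none of the $x_k$. On $X=Z\cup\{x_k:k\le N\}$, define

$$G=0\ \text{ on }Z,\qquad G(x_k)=G_k:=F_k-Bx_k.$$

For every $k$, the $\mathbb R^2$-component of $G_k$ is $g_k(v_k-m_kJv_k)$.

**Lemma 6** *For $K$ large and then $\kappa$ small, there is $\beta>0$, independent of $h$, such that*

$$(G(x)-G(x'))^\top(x-x')\ge\beta\|G(x)-G(x')\|^2,\qquad x,x'\in X. \tag{24}$$

*Proof* There is nothing to prove for two points of $Z$.

**An iterate and a point of $Z$.** Lemma 5(ii)–(iii) and $\|q_j\|\le\kappa$ give $G_k^\top p_j\le-\eta_k/2$ for all $j,k$. Also,

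$$G_k^\top(x_k-x_j)\ge\frac{g_k}{2}\big(r_k^2-r_j^2+\|v_k-v_j\|^2-2|m_k|\|v_k-v_j\|\big)\ge\frac{g_k}{2}(r_k^2-r_j^2)-\eta_k^5.$$

For $z=x_j+up_j$ with $u\ge u_j$, it follows from (13) that

$$G_k^\top(x_k-z)\ge\frac{\omega\eta_j\eta_k}{2C_0}+\frac{g_k}{2}(r_k^2-r_j^2)-\eta_k^5.$$

We now sum (15), using that $\eta_i/g_i$ is nondecreasing in $i$. If $j\le k$, the middle term is at least $-(C_0\omega/\Lambda)\eta_k\eta_j=-\omega\eta_j\eta_k/(4C_0)$. If $j>k$, it is at least $\omega\eta_k(\eta_k-\eta_j)/(C_0\Lambda)$. In both cases,

$$G_k^\top(x_k-z)\gtrsim\eta_k^2. \tag{25}$$

The same bound holds for $z=0$, since $G_k^\top x_k=g_kr_k^2$. For $k\ge2$ we have $\|G_k\|=O(\eta_k)$, so (25) gives (24).

**Two iterates.** Let $j<k$, and put

$$\Delta v=v_j-v_k,\qquad \Delta\eta=\eta_j-\eta_k,\qquad \mathcal D^2=g_j\|\Delta v\|^2+(\Delta\eta)^2.$$

Direct expansion gives

$$(G_j-G_k)^\top(x_j-x_k)=\frac{g_j+g_k}{2}\|\Delta v\|^2+\frac{(g_j-g_k)(r_j^2-r_k^2)}{2}+(g_km_k-g_jm_j)(Jv_j)^\top\Delta v. \tag{26}$$

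Since $g(\eta)/\eta$ is nondecreasing, $g_j-g_k\ge(g_j/\eta_j)\Delta\eta$. By (15), the second term in (26) is therefore at least $\omega(\Delta\eta)^2/(C_0\Lambda)$. For the third term, we have

$$g_km_k-g_jm_j=g_j(m_k-m_j)+O(\eta_j\Delta\eta). \tag{27}$$

Because $g_j\ge K\eta_j^2$, any term $O(\eta_j\Delta\eta)$ in (27) contributes only $O(K^{-1/2})\mathcal D^2$ to (26). Let $T=\sum_{j\le i<k}\tau_i$.

If $T>1/2$, then (10) and the last inequality in (14) give $\Delta\eta\gtrsim\eta_jg_j$. Hence $g_j|m_k-m_j|\le2g_j\eta_j^2=O(\eta_j\Delta\eta)$.

If $T\le1/2$, then (14) shows that $g_k\ge\frac34g_j$, and that the clockwise angle from $v_j$ to $v_k$ is $T(1+O(\kappa^2))$. Thus

$$0.9\,T\le(Jv_j)^\top\Delta v\le\|\Delta v\|.$$

Since $-T/2\le m_k-m_j\le\Lambda T$, we get $m_k-m_j=O(\|\Delta v\|)$ and

$$g_j(m_k-m_j)(Jv_j)^\top\Delta v\ge-0.6\,g_j\|\Delta v\|^2.$$

The first term of (26) is at least $\frac78g_j\|\Delta v\|^2$ in this case.

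In both cases, for $K$ large,

$$(G_j-G_k)^\top(x_j-x_k)\gtrsim\mathcal D^2. \tag{28}$$

The same estimates show that $g_km_k-g_jm_j=O(\mathcal D)$. For $j\ge2$, Lemma 5(ii) then gives $\|G_j-G_k\|=O(\mathcal D)$, and (24) follows.

**Pairs containing $x_0$ or $x_1$.** The inequalities (25) and (28) hold for these pairs too. Their right-hand sides are $\gtrsim\kappa^{10}$, because $\eta_j-\eta_{j+1}\gtrsim\kappa^5$ for $j=0,1$. As $\|G\|=O(\kappa^{-5})$ on $X$, (24) holds after decreasing $\beta$ to a value that depends on $\kappa$ but not on $h$. □

We can now prove the lower bound.

**Theorem 3** *Fix $\bar t\in(0,1)$ and any admissible $\varsigma,\sigma,\rho,\lambda,\nu,\gamma$, and let $t_k$ be given by (4) or by $t_k\equiv\bar t$. There are constants $L,c,\mu_0>0$, depending only on these parameters, with the following property. For each $\mu\in[0,\mu_0]$, there are a monotone $L$-Lipschitz mapping $F:\mathbb R^4\to\mathbb R^4$ with $F(0)=0$ and a point $x_0$ with $\|x_0\|=1$ such that Algorithm 1, with $\mathcal C=\mathbb R^4$ and any $\varepsilon\le0.9$, behaves as follows.*

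(i) *If $\mu=0$, then $\|F_k\|>0.9$ for all $k$, and the cluster points of $\{x_k\}$ form a circle.*

(ii) *If $\mu>0$, then the method performs at least $c\mu^{-4/3}$ iterations and at least $c\mu^{-4/3}\log(1/\mu)$ evaluations of $F$.*

*Proof* Take $\mu_0\le\mu_1(\kappa/4)^3$ and $h=(\mu/\mu_1)^{1/3}$. By (24), the map $I-2\beta G$ is nonexpansive on $X$. Kirszbraun's theorem [14] states that a nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space. Let $U$ be such an extension, and define

$$F=B+\frac{I-U}{2\beta}.$$

This mapping is monotone and Lipschitz continuous with constant $L=1+1/\beta$. It satisfies $F=B$ on $Z$ and $F(x_k)=F_k$ for $k\le N$. By Lemma 5(iv) and induction, Algorithm 1 reproduces the prescribed run up to index $N$. Along this run, $\|F_k\|\ge\|f_k\|>0.9$.

If $\mu=0$, then $h=0$ and $N=\infty$. If $\sum\tau_k$ were finite, (10) would keep $\eta_k$ away from zero, and (13) would then give a contradiction. So $\sum\tau_k=\infty$, while $\tau_k\to0$ by Lemma 5(i). By (14), the polar angle of $v_k$ is unbounded and its increments tend to zero. The radius decreases to a limit of at least $0.99$. This proves (i).

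If $\mu>0$, consider the indices $k<N$ with $\eta_k\le h$. For them, $g_k\le Kh^2$ and $\tau_k=O(h^2)$, so $\eta_{k+1}/\eta_k=1-O(Kh^4)$. Over these indices $\eta_k$ falls from at least $0.9h$ to at most $h/2$. Their number is therefore $\gtrsim h^{-4}/K$, which is a fixed multiple of $\mu^{-4/3}$. By (13) and (21), each of them has $\alpha_k=u_k/S_k=O(h^6)$. For small $\mu_0$, each thus needs at least a fixed multiple of $\log(1/\mu)$ trial points. This proves (ii). □

*Remark 3* (i) In the setting of Theorem 3, fix $\varepsilon\in(0,0.9]$, and consider all problems satisfying (A1)–(A2) with this $L$ and with $R\le1$. By Theorems 1 and 3, the worst-case numbers of iterations and evaluations are $\Theta(\mu^{-4/3})$ and $\Theta(\mu^{-4/3}\log(1/\mu))$ as $\mu\downarrow0$.

(ii) The constant $L$ in Theorem 3 cannot be arbitrarily small. Indeed, $\|y_k\|\le\gamma\varsigma L\|d_k\|$. If $\gamma\varsigma L\le0.1$, then $\|d_k\|\le2\|F_k\|$ implies $Q_{k+1}\le0.4$, and Lemma 1 gives $\|d_{k+1}\|\le2\|F_{k+1}\|$. In that range, the trust region property holds even for $\mu=0$.

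## 5 Application in compressed sensing

Following [16], the method is applied in [1] to the problem $\min_x\frac12\|\Phi x-b\|^2+\tau\|x\|_1$, $\tau>0$, through the solvable equation

$$F(z)=\min\{z,Hz+c\}=0,\qquad H=\begin{bmatrix}\Phi^\top\Phi&-\Phi^\top\Phi\\-\Phi^\top\Phi&\Phi^\top\Phi\end{bmatrix},\qquad c=\begin{bmatrix}\tau\mathbf 1-\Phi^\top b\\ \tau\mathbf 1+\Phi^\top b\end{bmatrix}.$$

The signal recovery experiments of [1] use matrices $\Phi$ with orthonormal rows, which the next result covers.

**Corollary 1** *If the spectral norm of $\Phi$ is at most $1$, then the conclusions of Theorem 2 hold for this equation, for all $\mu\ge0$ and $\bar t\in[0,1)$.*

*Proof* The eigenvalues of $H$ lie in $[0,2]$, so $z-F(z)=\max\{0,(I-H)z-c\}$ is nonexpansive. Hence $F$ is monotone and $2$-Lipschitz, and condition (b) holds with $\beta=1/2$. □

## 6 Conclusions

For solvable Lipschitz monotone equations, the HS–PRP denominator alone secures convergence of the two-term method, and of the three-term method when the mapping is cocoercive. In general the three-term method needs the safeguard, even without constraints. At fixed small tolerance and sufficiently large Lipschitz constant, its worst-case iteration count has exact order $\mu^{-4/3}$ as $\mu\downarrow0$.

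Our examples depend on $\mu$ and are only shown to be Lipschitz continuous. We have not proved that the product $\mu^{-4/3}\varepsilon^{-2}$ is sharp when both parameters tend to zero, nor that the exponential bound of Theorem 2 is sharp.
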